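# The Minimax Regret of Online Learning in Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a known communicating Markov decision process (MDP) with adversarial rewards, full-information feedback, and no resets. As in earlier work, one state has an action that lets the learner wait. For $S$ states, diameter $D$, and a long enough horizon $T$, we show that the minimax regret against stationary policies is, up to logarithmic factors,

$$\sqrt{\Gamma T},\qquad \Gamma=S+D\sqrt{S\min\{S,D\}}.$$

The best previous bounds were $\widetilde O(D^2\sqrt{ST})$ and $\widetilde\Omega(\sqrt{ST})$.

The upper bound rests on a structure theorem for finite Markov chains that needs no mixing assumption. It states that a chain whose short cycles have length $p$ can distinguish only about $\sqrt{S/p}$ long stretches of time. The lower bound comes from an MDP that attains this trade-off.

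## 1 Introduction

In an online MDP, a learner controls a single trajectory of a system with fixed dynamics while an adversary changes the reward at every step. The learner competes with the best stationary policy in hindsight. Even-Dar et al. (2009) obtained $\sqrt T$ regret when every policy mixes quickly. That condition fails in many simple systems, including nontrivial deterministic ones.

The usual replacement is that the MDP is communicating: any state can be reached from any other in expected time at most $D$. Chandrasekaran and Tewari (2023) showed that $\sqrt T$ regret is still possible if the learner can wait at some state. Their upper bound is $\widetilde O(D^2\sqrt{ST})$, and their lower bound for $A$ actions is $\Omega(\sqrt{ST\log A})$. These results settle the exponent of $T$, but they leave open how the size and the diameter of the MDP govern the regret.

We answer this question. The answer has three regimes and is not a product of a power of $D$ and a power of $S$.

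### 1.1 Main Contribution

We prove matching upper and lower bounds, summarized below without logarithmic factors.

| Regime | Minimax regret | Improvement over $D^2\sqrt{ST}$ |
|---|---|---|
| $S\le D$ | $\sqrt{DST}$ | $D^{3/2}$ |
| $D\le S\le D^3$ | $D^{3/4}S^{1/4}\sqrt T$ | $D^{5/4}S^{1/4}$ |
| $S\ge D^3$ | $\sqrt{ST}$ | $D^2$ |

The upper bound holds for every horizon and against randomized stationary policies. The lower bound needs only three actions and deterministic stationary policies.

Our main tool describes how the state-action distribution of a stationary policy can change over time. Up to a negligible error, this sequence is generated by a small family of smoothing filters that does not depend on the policy. The resulting learner is explicit and does not enumerate policies. It solves convex programs of size $\mathrm{poly}(S,A)\,T^{O(\log\log T)}$.

### 1.2 Related Works

**Online MDPs Without Resets.** Uniformly mixing MDPs are studied by Even-Dar et al. (2009) and, under bandit feedback, by Neu et al. (2014). For deterministic MDPs with bandit feedback, the optimal exponent of $T$ is $2/3$ (Dekel and Hazan, 2013; Dekel et al., 2014). The closest work is Chandrasekaran and Tewari (2023). They treat every deterministic policy as an expert and use the waiting state to catch up with a new expert after each switch. Dai et al. (2022) extend this approach to bandit feedback. We also use the waiting state to control arrival times.

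**Episodic MDPs.** With resets, one can run mirror descent over occupancy measures (Zimin and Neu, 2013). Sharp rates are now known even for unknown transitions and bandit feedback (Li and Tsuchiya, 2026; Zhang, 2026). A reset synchronizes the learner with every comparator for free, so the effects studied here do not arise.

**Interpolation of Policies.** Zeng et al. (2023) join two policies by a reward-independent path, obtained by interpolating their stationary occupancy measures and normalizing. We use a time-dependent version of this interpolation. Moving along the path in real time violates flow conservation, and Lemma 4 bounds the cost of the repair.

**Filters and Almost Periods.** Reproducing a signal by a spread-out filter is a known device in adaptive denoising (Juditsky and Nemirovski, 2009). Almost periods of convolutions are a tool of additive combinatorics (Croot and Sisask, 2010). Deducing near-invariance from a small entropy increment goes back to Kaimanovich and Vershik (1983). Our regularizer is a dilated entropy in the sense of Hoda et al. (2010).

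### 1.3 Connection between Stationary Policies and Clocks

A stationary policy does not see the time, but its state can act as a clock. Two examples explain the form of $\Gamma$.

The first is a deterministic cycle of length $k\le D$. Suppose that entering the cycle takes a geometric time with mean $D$. A learner who wants a particular phase needs about $k$ attempts, so each change of mind costs about $Dk$ steps.

The second is a line of $H$ stages with geometric holding times. This is a discrete version of the Erlang clock, the most accurate continuous-time timer with $H$ states (Aldous and Shepp, 1987). Its stage identifies one of about $\sqrt H$ segments of the horizon, so a policy can make that many separate decisions.

The product of the two clocks has $S\approx kH$ states and forces regret of order $(Dk\sqrt{S/k}\,T)^{1/2}$. The choice $k\approx\min\{S,D\}$ gives the second term of $\Gamma$. Most of our work goes into showing that no other chain is harder to compete with.

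**Outline of the paper.** Section 2 gives the model and the lower bound. Section 3 states the structure theorem, and Section 4 applies it to obtain the upper bound. Section 5 concludes. All proofs are in the appendix.

## 2 Regret Lower Bound Under Bounded Diameter

We consider an MDP with $S\ge2$ states, $A$ actions, a known kernel $P$, and a given initial state. Rewards $r_0,\dots,r_{T-1}\in[0,1]^{S\times A}$ are fixed in advance. At time $t$ the learner sees $s_t$, picks $a_t$, earns $r_t(s_t,a_t)$, observes all of $r_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

For a stationary policy $\pi$, let $\mu_t^\pi$ be the law of its state-action pair at time $t$. The regret is

$$\mathrm{Reg}_T=\max_\pi\sum_{t<T}\langle\mu_t^\pi,r_t\rangle-\mathbb E\sum_{t<T}r_t(s_t,a_t).$$

We make the same assumption as Chandrasekaran and Tewari (2023) and Dai et al. (2022).

**Assumption 1.** For any two states $s\ne s'$, some policy goes from $s$ to $s'$ in expected time at most $D$. There are a state $s^\circ$, called the hub, and an action $a^\circ$ with $P(s^\circ\mid s^\circ,a^\circ)=1$.

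**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $S\ge200$, $D\ge8\log_2S$, and $T\ge CDS^{3/2}$. Some MDP with at most $S$ states and three actions satisfies Assumption 1, and in it every learner has $\mathrm{Reg}_T\ge c\sqrt{\Gamma T}$ for some reward sequence. This holds even against deterministic stationary policies.*

## 3 Filter Representation of Stationary Policies

Let $\iota=\lceil10+\log_2(SAT)\rceil$. We write $X\lesssim Y$ if $X\le C\iota^CY$ for an absolute constant $C$. An *epoch* is a time interval $[n,2n)$, where $n\le T$ is a power of two. Let $W$ be the smallest power of two with $W\ge8D$.

For $x\in\mathbb R^{S\times A}$, define

$$\bar x(y)=\sum_ax(y,a),\qquad (Px)(y)=\sum_{s,a}x(s,a)P(y\mid s,a).$$

**Definition 1.** A *flow* on an epoch is a sequence of nonnegative vectors $q_t\in\mathbb R^{S\times A}$ with $\|q_t\|_1\le1$ and $\bar q_t=Pq_{t-1}$ for $n<t<2n$.

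**Definition 2.** A *filter* is a nonnegative measure $\psi$ on $\{0,\dots,n\}$ of mass at most one. It acts on sequences by $(\psi*u)_t=\sum_j\psi(j)u_{t-j}$. For a finite family $\mathcal F$ of filters, $\mathcal Q(\mathcal F)$ is the set of flows of the form

$$q=\sum_{\psi\in\mathcal F}\psi*u_\psi,\qquad\sum_{\psi\in\mathcal F}\ \max_{0\le j<2n}\|u_{\psi,j}\|_1\le3.$$

The sequences $u_\psi$ may be signed and need not be flows.

We write $\delta_j$ for the point mass at $j$.

**Theorem 2.** *For every epoch, either $n\lesssim\Gamma$ or the following holds. There is a set $\mathcal K$ of at most $\iota$ powers of two. For each $K\in\mathcal K$ there is an explicit family $\mathcal F_K$ of $T^{O(\log\log T)}$ filters, which does not depend on the policy. With $k=\min\{K,W\}$ and $L=kW$, we have $L\le n$ and:*

1. *Every member of $\mathcal F_K$ is either $\delta_0/n$ or a convolution $\beta*\chi$ of two probability distributions. Here $\beta$ is supported on $[0,W)$ and has atoms of size at most $k/W$, and $\chi$ gives mass $\lesssim\Gamma/n$ to every interval of $2L$ integers.*

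2. *For every stationary policy $\pi$ and initial state, there is a random pair $(K,q)$ with $q\in\mathcal Q(\mathcal F_K)$ such that, throughout the epoch, $\mathbb Eq_t\le\mu_t^\pi$ coordinatewise and $\mathbb E\|q_t\|_1\ge1-1/n$.*

The index $K$ is roughly the length of a short cycle of the chain. The factor $\beta$ limits how sharply a flow can depend on the phase, which controls the cost of joining it. The factor $\chi$ limits how much one block of $L$ rewards can change the learner's plan.

To prove the theorem, we observe the chain at random times and condition on the observed states, but not on the times. The conditional law of an elapsed time then acts as a filter. Return times of the chain are almost periods of this filter, and $O(\log\log T)$ of them generate all the almost periods we need.

## 4 Application to Online Learning

**Theorem 3.** *Under Assumption 1, there is a learner with $\mathrm{Reg}_T\lesssim\sqrt{\Gamma T}$ for every reward sequence. The bound also holds if the comparator starts from a different state.*

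For each $K$, the learner runs follow-the-regularized-leader over $\mathcal Q(\mathcal F_K)$ and updates once every $L$ steps. It moves gradually from the old flow to the new one, and a slow outer algorithm mixes the different values of $K$. The resulting sequence is not exactly a flow. To correct it, the learner spends a small fraction of its probability travelling through the hub to the places where mass is missing.

Let $\mathfrak R(S,A,D,T)$ be the supremum of the minimax regret over MDPs that satisfy Assumption 1 and have at most $S$ states and $A$ actions.

**Corollary 1.** *For $A\ge3$ and $S,D,T$ as in Theorem 1,*

$$\mathfrak R(S,A,D,T)=\widetilde\Theta\left(\sqrt{\Big(S+D\sqrt{S\min\{S,D\}}\Big)\,T}\right).$$

## 5 Conclusions & Future Work

We determined the minimax regret of known communicating MDPs with a waiting state and full-information feedback, up to logarithmic factors that we did not optimize. Two questions remain. Our convex programs have size $T^{O(\log\log T)}$, and we do not know whether the optimal rate can be attained in polynomial time. We also do not know the sharp dependence on $S$, $A$, and $D$ under bandit feedback or unknown transitions.

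## A Proof of Theorems

### A.1 Proof of Theorem 1

We build one MDP for each term of $\Gamma$. In both, the actions are $\{-1,+1,0\}$ and the rewards are random. A lower bound on the average regret then gives a fixed bad reward sequence.

**The term $S$.** We add shortcuts to the cycle of Chandrasekaran and Tewari (2023). Take a cycle of $k=\lfloor S/4\rfloor$ states, on which the actions $\pm1$ both advance by one step, and start on the cycle. Action $0$ always leads to the hub. From the hub, the actions $\pm1$ lead into a binary tree whose branches end at the states of the cycle. There are at most $S$ states, and the diameter is at most $2+\lceil\log_2k\rceil\le D$.

Let $r_t(s,a)=\mathbf 1\{a=\xi_t\}$ for independent uniform signs $\xi_t$. Any learner earns at most $T/2$ on average. The policy that plays the majority sign at each cycle position earns at least $T/2+\frac k2\sqrt{\lfloor T/k\rfloor/2}$, by Khintchine's inequality. The regret is therefore $\Omega(\sqrt{ST})$.

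**The term $D\sqrt{S\min\{S,D\}}$.** Set

$$D_0=\lfloor D/12\rfloor,\quad k=\min\{D_0,\lfloor S/200\rfloor\},\quad m=\big\lfloor\sqrt{S/(200k)}\big\rfloor,\quad H=32m^2,$$

$$L=\lfloor kD_0/2\rfloor,\quad B=\lfloor T/(mL)\rfloor,\quad T'=mLB,\quad\alpha=H/T'.$$

Since $m^3L\le DS^{3/2}$, a large $C$ makes $B/m^2$ as large as we wish. In particular, we may assume $\alpha k\le1/2$.

The *track* states are triples $(i,b,c)\in\{0,\dots,H\}\times\{\pm1\}\times\mathbb Z_k$, which record a stage, a lane, and a position. The initial state is $(0,+1,0)$. The other states are the hub, a *corridor* state, and the nodes of a binary tree. The transitions are as follows.

- Action $0$ leads to the hub from every state except the corridor.
- At the hub, the actions $\pm1$ lead to the corridor.
- In the corridor, every action leads to the root of the tree with probability $1/D_0$ and otherwise stays.
- The tree is navigated with $\pm1$. All branches have the same length, and their endpoints are the states $(i,b,0)$, with repetitions allowed.
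- At $(i,b,c)$ with $i<H$, action $a=\pm1$ leads to $(i+1,a,c+1)$ with probability $\alpha$ and otherwise to $(i,b,c+1)$. At stage $H$, only the position advances.

The number of states is at most $(2k+4)(H+1)+2\le200km^2\le S$. An attempt to reach a given state through the hub takes expected time at most $3D_0+2+\log_2S$. It succeeds with probability at least $1-\alpha k\ge1/2$. Hence the diameter is at most $D$.

Split $[0,T')$ into $m$ segments, each made of $B$ blocks of length $L$. Every block gets an independent uniform sign $\xi$. A track state is *in phase* at time $t$ if $c\equiv t\pmod k$. For $t<T'$, an in-phase state in lane $b$ has reward $(3+b\xi)/4$. All other rewards are zero.

*The learner.* In each block, let $b^*$ be the learner's lane at the start of the block, or $+1$ if it is off the track. The baseline $(3+b^*\xi)/4$ lies in $[1/2,1]$ and has mean $3/4$. The learner can exceed it only after a stage move or an in-phase entry from the tree in the same block. Each such event gains at most $L/2$. Each step in the corridor loses at least $1/2$.

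Let $V$ be the expected number of corridor visits begun before $T'$. The expected time in the corridor before $T'$ is at least $D_0(V-1)$. An in-phase entry requires a visit to end in one prescribed residue class modulo $k$. For each visit, this has probability at most

$$\frac{1/D_0}{1-(1-1/D_0)^k}\le\frac1k+\frac1{D_0}\le\frac2k.$$

The expected number of stage moves before $T'$ is at most $H$. The learner therefore earns at most

$$\frac{3T'}4+\frac L2\Big(\frac{2V}k+H\Big)-\frac{D_0(V-1)}2\le\frac{3T'}4+18Lm^2.$$

*The comparator.* For $0\le g<m$, let $b_g$ be the majority sign of segment $g$, with ties broken as $+1$. Let group $g$ consist of the stages $32mg<i\le32m(g+1)$. At stage $i<H$, play $b_g$ for the group containing $i+1$. At stage $H$, play $+1$.

This policy is always in phase. Its stage at time $t$ has the law of $\min\{H,\mathrm{Bin}(t,\alpha)\}$ and is independent of the signs. For $t$ in the middle half of segment $g$, Chebyshev's inequality puts the stage in group $g$ with probability at least $1-H/(8m)^2=1/2$.

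Whenever the group matches the segment, the correlation between the lane and the current sign is at least $1/\sqrt{2B}$. Otherwise it is zero. The comparator thus earns $3T'/4+\Omega(mL\sqrt B)$.

For large $B/m^2$, the regret is $\Omega(mL\sqrt B)=\Omega(\sqrt{mLT})$. Finally, $mL=\Omega(D\sqrt{Sk})$ and $k=\Omega(\min\{S,D\})$. ∎

### A.2 Proof of Theorem 2

Set

$$N_0=\frac n{16\iota^3},\qquad N=\Big\lfloor\frac{N_0}{3072\,\iota^4}\Big\rfloor,\qquad S_*=144\iota^2S.$$

We may assume

$$N\ge2S_*+W\min\{W,2S_*\},\tag{1}$$

since otherwise $n\lesssim\Gamma$. Let $\mathcal K$ consist of the powers of two below $24\iota S$. By (1), we have $|\mathcal K|\le\iota$ and $L\le n$ for every $K\in\mathcal K$.

Let $X$ be the state chain of $\pi$. Let $\tau$ be independent of $X$, with $\mathbb P(\tau=t)=N_0^{-1}(1-N_0^{-1})^t$ for $t\ge0$. For $y$ reachable from $x$, let $\Phi_{x,y}$ be the law of $\tau$ given $X_0=x$ and $X_\tau=y$.

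Call a distribution $\Phi$ on the integers *regular* if there is a nonempty set $J\subseteq\{1,\dots,N\}$ such that, with $p=\min J$,

- **(a)** $\|\Phi-\delta_j*\Phi\|_1\le\frac1{4\iota}\sqrt{j/N}$ for all $j\in J$;
- **(b)** $p\le12\iota S$;
- **(c)** consecutive elements of $J\cup\{N\}$ have ratio at most $R=S_*/p$.

We need two intermediate results, proved in Appendices B and C.

**Proposition 1.** *For every initial state $x$, the distribution $\Phi_{x,X_\tau}$ is regular with probability at least $1/2$.*

**Lemma 1.** *There are explicit families $\mathcal F_K$ of size $T^{O(\log\log T)}$ that contain $\delta_0/n$ and satisfy part 1 of Theorem 2. For every regular $\Phi$, some $K\in\mathcal K$ and $\psi\in\mathcal F_K$ satisfy $\|\Phi-\psi*\Phi\|_1\le1/2$.*

It remains to prove part 2. Let $m=4\iota^2$, and take independent copies $\tau_1,\dots,\tau_m$ of $\tau$. Define the *skeleton* by $x_0=X_0$ and $x_l=X_{\tau_1+\dots+\tau_l}$.

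Given the skeleton, the $\tau_l$ are independent with laws $\Phi_l=\Phi_{x_{l-1},x_l}$. Their sum has law $\Phi=\Phi_1*\dots*\Phi_m$. Let $\nu_j$ be the state-action law of $\pi$ at time $j$ when started from $x_m$, with $\nu_j=0$ for $j<0$. On the epoch, define

$$q_t=\sum_{j=0}^n\Phi(j)\nu_{t-j}.$$

This is a flow. By the Markov property, its average over the skeleton is $\mathbb P(\sum_l\tau_l\le n)\,\mu_t^\pi$.

We discard two kinds of skeletons by setting $q=0$ on them.

- We have $\mathbb P(\sum_l\tau_l>n)\le me^{-4\iota}\le1/(8n^2)$. Hence the skeletons with $\Phi((n,\infty))>1/(2n)$ have probability at most $1/(4n)$.
- By Proposition 1, the number of regular $\Phi_l$ stochastically dominates $\mathrm{Bin}(m,1/2)$. It is below $\iota^2$ with probability at most $e^{-\iota^2/2}\le1/(4n)$.

After this, $\mathbb Eq_t\le\mu_t^\pi$ and $\mathbb E\|q_t\|_1\ge1-1/n$.

On any remaining skeleton, Lemma 1 assigns the same $K$ to at least $\iota$ of the factors. Relabel them as $\Phi_1,\dots,\Phi_\iota$ and write

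$$\Phi_i=\psi_i*\Phi_i+E_i,\qquad\psi_i\in\mathcal F_K,\quad\|E_i\|_1\le1/2.$$

Substituting these identities one at a time gives $\Phi=\sum_{i=1}^\iota\psi_i*U_i+U_{\iota+1}$, where

$$U_i=E_1*\dots*E_{i-1}*\Phi_i*\dots*\Phi_m,\qquad\|U_i\|_1\le2^{1-i}.$$

It follows that

$$q=\sum_{i=1}^\iota\psi_i*(U_i*\nu)+\frac{\delta_0}n*\Big[n\big(U_{\iota+1}-\Phi\mathbf 1_{(n,\infty)}\big)*\nu\Big].$$

At every time, $U_i*\nu$ has $\ell_1$ norm at most $2^{1-i}$. The sequence in brackets has norm at most $n(2^{-\iota}+1/(2n))\le1$. Thus $q\in\mathcal Q(\mathcal F_K)$. ∎

### A.3 Proof of Theorem 3

Set $r_t=0$ for $t\ge T$, and restart the learner in each epoch. It suffices to bound the regret of one epoch by $\lesssim\sqrt{\Gamma n}$, whatever the learner's state at its start. This is trivial if $n\lesssim\Gamma$, so we use the second alternative of Theorem 2.

Split the epoch into *frames* of length $W$. The times in the second half of a frame are *transfer times*. The *defect* of a state-action sequence $z$ is $e_t=\bar z_t-Pz_{t-1}$, with $e_n=0$. For a frame $F$ and any sequence $e$ of vectors indexed by states, put

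$$M_F(e)=\sum_y\max_{t\in F}|e_t(y)|.$$

For a fixed $K$, group the frames into *blocks* of length $L=kW$. For a block $I$, define

$$\|x\|_I=\sum_{t\in I}\|x_t\|_1+\frac Wk\sum_{F\subseteq I}M_F(\bar x).$$

We use three lemmas.

**Lemma 2.** *Let $\Psi$ be continuous and $1$-strongly convex with respect to a norm $|\cdot|$ on a compact convex set $\mathcal V$, with $\max\Psi-\min\Psi\le B$. Let $f_1,\dots,f_m$ be linear and $G$-Lipschitz. If $v_b$ maximizes $\eta\sum_{i<b}f_i-\Psi$ over $\mathcal V$, then*

$$|v_{b+1}-v_b|\le\eta G,\qquad\max_{v\in\mathcal V}\sum_b\big(f_b(v)-f_b(v_b)\big)\le B/\eta+\eta mG^2.$$

**Lemma 3.** *We have $\mathcal Q(\mathcal F_K)=Q(\mathcal V)$ for an explicit polytope $\mathcal V$ and a linear map $Q$. There are a norm $|\cdot|$ and a function $\Psi$ as in Lemma 2 with $B\lesssim1$. Moreover, $\|Q(u)\|_I\le G|u|$ for all $u$ and all blocks $I$, where $G\lesssim\sqrt{L\Gamma}$.*

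**Lemma 4.** *Let $z_t\ge0$ satisfy $\|z_t\|_1\le1$ and $z_n=0$. Suppose that the values of $z$ on each frame are determined by the rewards before that frame. Suppose also that its defect vanishes outside transfer times and has $M_F(e)\le\varepsilon$ for all frames, where $\varepsilon>0$ is known. Then some learner satisfies*

$$\mathbb P(s_t=s,a_t=a)\ge(1-3W\varepsilon)\,z_t(s,a)\qquad\text{for all }t,s,a.$$

**Step 1: a fixed $K$.** Apply Lemma 2 to the blocks $I_1,\dots,I_{n/L}$, with

$$f_b(v)=\sum_{t\in I_b}\langle Q(v)_t,r_t\rangle,\qquad\eta=G^{-1}\sqrt{L/n}.$$

By Lemma 3, the regret against $\mathcal Q(\mathcal F_K)$ is $\lesssim G\sqrt{n/L}\lesssim\sqrt{\Gamma n}$. Set $v_0=v_1$ and $\Delta_b=Q(v_b)-Q(v_{b-1})$. Then

$$\|\Delta_b\|_{I_b}\le G\sqrt{L/n}\lesssim L\sqrt{\Gamma/n}.\tag{2}$$

In block $I_b$, select the $\lceil k/2\rceil$ frames with the smallest values of $M_F(\bar\Delta_b)$. Each selected value is at most twice the average over the block, and hence at most $2\|\Delta_b\|_{I_b}/W$. The selected frames contain at least $L/4$ transfer times. Let $\lambda_t$ rise from $0$ to $1$ in equal increments at these times, and put

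$$x_t^K=(1-\lambda_t)Q(v_{b-1})_t+\lambda_tQ(v_b)_t,\qquad t\in I_b.$$

By (2), this interpolation changes the total reward by $\lesssim\sqrt{\Gamma n}$.

Both endpoints are flows, so the defect $e^K$ of $x^K$ is zero at block boundaries. Inside a block it equals $(\lambda_t-\lambda_{t-1})\bar\Delta_{b,t}$. Therefore

$$M_F(e^K)\le\frac{8\|\Delta_b\|_{I_b}}{LW}\lesssim\frac1W\sqrt{\Gamma/n}.\tag{3}$$

**Step 2: mixing over $K$.** Apply Lemma 2 once per frame on $\{w\in\mathbb R_+^{\mathcal K}:\sum_Kw_K\le1\}$, with

$$\Psi(w)=\tfrac12\|w\|_2^2,\qquad f_F(w)=\sum_Kw_K\sum_{t\in F}\langle x_t^K,r_t\rangle,\qquad\eta=(\Gamma n)^{-1/2}.$$

The first iterate is $0$, and the Lipschitz constant is at most $W\sqrt\iota$. The regret is $\lesssim1/\eta+\eta nW\lesssim\sqrt{\Gamma n}$. Consecutive iterates differ by $\lesssim\eta W$ in $\ell_1$.

Within each frame, let $w(t)$ move from the previous iterate to the current one in equal increments at the transfer times. In the first frame, let $w(t)=0$. Put $z_t=\sum_Kw_K(t)x_t^K$. This interpolation costs $\lesssim\eta nW\lesssim\sqrt{\Gamma n}$. The defect of $z$ is

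$$e_t=\sum_Kw_K(t-1)e_t^K+\sum_K\big(w_K(t)-w_K(t-1)\big)\bar x_t^K.$$

Each $x_t^K$ has mass at most one, so $M_F(\bar x^K)\le\min\{S,W\}$. Since $W\min\{S,W\}\lesssim\Gamma$, inequality (3) gives

$$M_F(e)\lesssim\frac1W\sqrt{\Gamma/n}+\eta\min\{S,W\}\lesssim\frac1W\sqrt{\Gamma/n}.$$

**Step 3: playing $z$.** By Lemma 4, the learner's expected reward falls short of $\sum_t\langle z_t,r_t\rangle$ by $\lesssim\sqrt{\Gamma n}$. By Steps 1 and 2, it also falls short of

$$\max_{K\in\mathcal K}\ \max_{q\in\mathcal Q(\mathcal F_K)}\sum_t\langle q_t,r_t\rangle$$

by $\lesssim\sqrt{\Gamma n}$. Part 2 of Theorem 2 shows that this maximum is at least $\sum_t\langle\mu_t^\pi,r_t\rangle-1$, for every stationary $\pi$ and every initial state. ∎

## B Proof of Proposition 1

Fix $X_0=x$. Write $\Phi_y=\Phi_{x,y}$ and $\gamma=1-1/N_0$. Let $j_1,j_2,\dots$ be the successive positive integers $j$ with $X_{\tau+j}=X_\tau$. Set $j_r=\infty$ if there are fewer than $r$ of them.

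**Return times are almost periods.** Reveal the path backwards from $\tau$. Let $Y_i=X_{\tau-i}$ for $i\le\tau$, and let $Y_i$ be a cemetery symbol for $i>\tau$. Let $\Lambda_i$ be the conditional law of $\tau$ given $Y_0,\dots,Y_i$. This is a martingale.

By the Markov property and the memorylessness of $\tau$,

$$\Lambda_i=\delta_i*\Phi_{Y_i}\quad\text{on }\{\tau\ge i\}.$$

On $\{\tau<i\}$, $\Lambda_i$ is a point mass. Given $\tau\ge s$, the pair $(X,\tau-s)$ has the law of $(X,\tau)$. Writing $\mathsf H$ for Shannon entropy, we obtain

$$\mathsf H(\tau\mid Y_0,\dots,Y_s)=\gamma^s\,\mathsf H(\tau\mid Y_0).$$

Also $\mathsf H(\tau)\le1+\ln N_0\le\iota$. Pinsker's inequality now gives

$$\mathbb E\|\Lambda_s-\Lambda_0\|_1^2\le2\,\mathbb E\,\mathrm{KL}(\Lambda_s\|\Lambda_0)=2(1-\gamma^s)\,\mathsf H(\tau\mid Y_0)\le2\iota s/N_0.$$

Let $s\le N_0/2$ and $a_s^2=24\iota^2s/N_0$. The process $\|\Lambda_i-\Lambda_0\|_1^2$ is a submartingale, so Doob's inequality yields

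$$\mathbb P\Big(\max_{i\le s}\|\Lambda_i-\Lambda_0\|_1>a_s\Big)\le\frac1{12\iota}.$$

On $\{\tau\ge s\}$ and for $0\le j\le s$, we have

$$\|\Lambda_s-\Lambda_{s-j}\|_1=\|\delta_j*\Phi_{X_{\tau-s}}-\Phi_{X_{\tau-s+j}}\|_1.$$

The event $\{\tau\ge s\}$ has probability $\gamma^s\ge1/2$. Conditioning on it and replacing $\tau-s$ by $\tau$ shows that

$$\max_{0\le j\le s}\|\delta_j*\Phi_{X_\tau}-\Phi_{X_{\tau+j}}\|_1\le2a_s\tag{4}$$

except with probability at most $1/(6\iota)$.

**Returns are not too rare.** Let $s=12\iota Sr\le N_0$, and fix the path $X$. Call a time $t$ *lonely* if $X_t$ is revisited fewer than $r$ times in $(t,t+s]$. Among $s$ consecutive times, only the last $r$ visits to each state can be lonely. Tiling the time axis by such intervals gives

$$\mathbb P(j_r>s)\le\frac{Sr}{N_0}\sum_{i\ge0}\gamma^{is}\le\frac{2Sr}s=\frac1{6\iota},$$

where we used $1-\gamma^s\ge s/(2N_0)$.

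**The first return is typical.** Given $X_\tau$ and $j_r<\infty$, the first $r$ gaps between visits are exchangeable. The conditional mean of $j_1/j_r$ is therefore $1/r$. By Markov's inequality, $\mathbb P(j_r<\infty,\ j_1>6\iota j_r/r)\le1/(6\iota)$. Together with the previous bound, this shows that

$$\frac{rj_1}{6\iota}\le j_r\le12\iota Sr\tag{5}$$

except with probability at most $2/(6\iota)$.

**Conclusion.** Take a union bound over the powers of two $s\le N_0/2$ and the powers of two $r$ with $12\iota Sr\le N$. There are at most $\iota$ of each, and $r=1$ is included by (1). With probability at least $1/2$, all the corresponding inequalities (4) and (5) hold.

On this event, let $J$ consist of the $j_r$ for these values of $r$. Then (5) gives $J\subseteq[1,N]$ and property (b). It also gives $j_{2r}/j_r\le144\iota^2S/j_1=R$. For the largest $r$ we have $N<24\iota Sr$, so $N/j_r\le R$ as well. This proves (c).

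For $j\in J$, apply (4) with the power of two $s\in[j,2j)$. Since $X_{\tau+j}=X_\tau$,

$$\|\delta_j*\Phi_{X_\tau}-\Phi_{X_\tau}\|_1^2\le\frac{192\iota^2j}{N_0}\le\frac j{16\iota^2N}.$$

This proves (a). ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

**The families.** Consider a tuple $(\ell_0,\dots,\ell_h)$ of integers in $[1,N]$, with $1\le h\le2+\log_2\log_2N$. Put $p=\ell_h$ and $R=S_*/p$.

For an integer $z\ge0$, reduce $z$ modulo $\ell_1$, then modulo $\ell_2$, and so on up to $\ell_h$. Let $[z]$ be $z$ minus the final remainder. Then $[z]\ge0$ and $z-p<[z]\le z$. Let

$$Z=\Big\{(a,z)\in\mathbb Z^2:\ 0\le a<\sqrt{N/\ell_0},\ \ 0\le z<\min\{\ell_0,\sqrt{N\ell_1}\}\Big\}.$$

Let $\chi$ be the law of $a\ell_0+[z]$ for $(a,z)$ uniform on $Z$. Let $\beta$ be the law of $[z]$ for $z$ uniform on $\{0,\dots,W-1\}$. The convolution $\beta*\chi$ is supported in $[0,W+2N]\subseteq[0,n]$.

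The family $\mathcal F_K$ consists of $\delta_0/n$ and all such convolutions for which $K/2<p\le K$ and $|Z|\ge N/\sqrt{2R}$. Its size is $T^{O(\log\log T)}$.

The distribution $\beta$ is supported on $[0,W)$, and its atoms are at most $\min\{p,W\}/W\le k/W$. The numbers $a\ell_0+z$ for $(a,z)\in Z$ are distinct, and rounding lowers each by less than $p$. Hence an interval of $2L$ integers has $\chi$-mass at most

$$\frac{(2L+p)\sqrt{2R}}N\lesssim\frac{(W\min\{p,W\}+p)\sqrt{S/p}}n\le\frac{W\sqrt{S\min\{p,W\}}+\sqrt{Sp}}n\lesssim\frac\Gamma n.$$

The last step uses $p\lesssim S$. This proves part 1 of Theorem 2.

**Choice of the tuple.** Let $\Phi$ be regular, with $J$, $p$, and $R$ as in the definition. By (1), $p\le N/(2R)$. Let $\ell_1$ be the largest element of $J$ not exceeding $N/(2R)$, and let $\ell_0$ be its successor in $J\cup\{N\}$. Property (c) gives

$$\frac N{2R}<\ell_0\le R\ell_1\le\frac N2.\tag{6}$$

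In particular, $\ell_0\in J$.

While $\ell_i>p$, for $i\ge1$, let $\ell_{i+1}$ be the smallest element of $J$ that is at least $\ell_i^2/N$. Either $\ell_{i+1}=p$, or (c) gives $R\ell_{i+1}/N\le(R\ell_i/N)^2$. Since $R\ell_1/N\le1/2$, the process reaches $\ell_h=p$ with $h\le2+\log_2\log_2N$.

By (6),

$$|Z|\ge\min\Big\{\sqrt{N\ell_0},\ N\sqrt{\ell_1/\ell_0}\Big\}\ge N/\sqrt{2R}.$$

So $\psi=\beta*\chi$ belongs to $\mathcal F_K$ for the power of two $K\in[p,2p)$, and $K\in\mathcal K$ by (b).

We also have $W\le\sqrt{N\ell_1}$. This is clear if $N\ge W^2$. Otherwise (1) gives $N\ge2S_*W$, and (6) gives $\sqrt{N\ell_1}\ge N/(2R)\ge W$.

**Near invariance.** The function $\omega(j)=\|\Phi-\delta_j*\Phi\|_1$ is subadditive. By (a), any nonnegative multiple $j$ of an element $\ell\in J$ with $j\le\sqrt{N\ell}$ satisfies

$$\omega(j)\le\frac j\ell\cdot\frac1{4\iota}\sqrt{\ell/N}\le\frac1{4\iota}.$$

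If $z\le\sqrt{N\ell_1}$, then $[z]$ is a sum of $h$ such multiples. Indeed, the multiple of $\ell_1$ is at most $z$, and the multiple of $\ell_{i+1}$ is less than $\ell_i\le\sqrt{N\ell_{i+1}}$. The number $a\ell_0$ is also such a multiple.

Every $j$ in the support of $\psi$ therefore has $\omega(j)\le(2h+1)/(4\iota)\le1/2$. Averaging over $j\sim\psi$ gives $\|\Phi-\psi*\Phi\|_1\le1/2$. ∎

### C.2 Proof of Lemma 2

This is the standard analysis of follow-the-regularized-leader. See Lemma 2.10 and Theorem 2.11 of Shalev-Shwartz (2012).

### C.3 Proof of Lemma 3

Consider arrays $v=(v^+_{\psi,j},v^-_{\psi,j})$ of nonnegative vectors in $\mathbb R^{S\times A}$, indexed by $\psi\in\mathcal F_K$ and $0\le j<2n$. Write $\|v_{\psi,j}\|_1=\|v^+_{\psi,j}\|_1+\|v^-_{\psi,j}\|_1$. We require that $\|v_{\psi,j}\|_1=\lambda_\psi$ does not depend on $j$, and that $\sum_\psi\lambda_\psi=1$. Define

$$Q(v)=3\sum_\psi\psi*(v_\psi^+-v_\psi^-),$$

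and let $\mathcal V$ be the polytope of such arrays for which $Q(v)$ is a flow.

Then $Q(\mathcal V)\subseteq\mathcal Q(\mathcal F_K)$. For the reverse inclusion, choose $\lambda_\psi\ge\max_j\|u_{\psi,j}\|_1/3$ with sum one. Split $u_{\psi,j}/3$ into its positive and negative parts, and add equal padding to both until the mass is $\lambda_\psi$.

**Strong convexity.** For a signed array $u$, put

$$|u|=\sum_\psi a_\psi,\qquad a_\psi^2=\frac1{2n}\sum_j\|u_{\psi,j}\|_1^2.$$

Let $\Psi(v)=\frac1{2n}\sum v\ln v$, summed over all coordinates. It is an average over $j$ of negative entropies, so its range is at most $\ln(2SA|\mathcal F_K|)\lesssim1$.

At a positive array satisfying the mass constraints, two applications of Cauchy–Schwarz give

$$\nabla^2\Psi(v)[u,u]=\frac1{2n}\sum\frac{u^2}v\ge\sum_\psi\frac{a_\psi^2}{\lambda_\psi}\ge|u|^2.$$

By continuity, $\Psi$ is $1$-strongly convex on all arrays satisfying the mass constraints, and hence on $\mathcal V$.

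**The block norm.** By the triangle inequality, it suffices to treat one filter $\psi$ and one sequence $u$. Let $a^2=\frac1{2n}\sum_j\|u_j\|_1^2$. For a frame or block $I$, write $I^+=I\cup(I-W)$.

If $\psi=\beta*\chi$, the properties of $\beta$ give

$$\sum_{t\in I}\psi(t-j)\le\chi(I^+-j),\qquad\max_{t\in F}\psi(t-j)\le\frac kW\chi(F^+-j).$$

The sets $F^+$ with $F\subseteq I$ cover each point of $I^+$ at most twice. Hence

$$\|\psi*u\|_I\le3\sum_j\chi(I^+-j)\|u_j\|_1\le3a\sqrt{2n\sum_j\chi(I^+-j)^2}.$$

Each $\chi(I^+-j)$ is $\lesssim\Gamma/n$, and their sum over $j$ is at most $2L$. The right-hand side is therefore $\lesssim a\sqrt{L\Gamma}$.

If $\psi=\delta_0/n$, then since $W\le n$,

$$\|\psi*u\|_I\le\frac{2W}n\sum_{t\in I}\|u_t\|_1\le a\sqrt{8LW^2/n}\lesssim a\sqrt{L\Gamma}.\qquad∎$$

### C.4 Proof of Lemma 4

Let $\rho=3W\varepsilon$. We may assume $\rho<1$. The learner is either *active* or *idle*, and it starts the epoch idle. We maintain

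$$\mathbb P(\text{active at time }t,\ s_t=y)=(1-\rho)\bar z_t(y).\tag{7}$$

An active learner at $y$ plays $a$ with probability $z_t(y,a)/\bar z_t(y)$, so (7) implies the lemma. It holds at $t=n$ because $z_n=0$.

Fix a frame $F$, and put $m(y)=\max_{t\in F}|e_t(y)|$. These numbers are known at the start of the frame, and they sum to at most $\varepsilon$. By (7), the learner is idle at that time with probability at least $\rho$. In that case it proceeds as follows.

1. For $W/4$ steps it heads for the hub, and waits there once it arrives. By Markov's inequality, it succeeds with probability at least $1/2$.
2. On success, it picks a target $y$ with probability $m(y)/\varepsilon$, and no target with the remaining probability.
3. It waits until a uniformly random offset in $\{W/4,\dots,W-1\}$ and then heads for $y$. Its *arrival* is its first visit to $y$ at or after departure.

An idle learner with nothing left to do acts arbitrarily until the frame ends.

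Let $t$ be a transfer time, with offset $o\ge W/2$ in the frame. Given the target $y$, the probability of arriving exactly at time $t$ is

$$\frac4{3W}\,\mathbb P(\text{travel time}\le o-W/4)\ge\frac2{3W}.$$

The unconditional probability $\alpha_t(y)$ of arriving at the target $y$ at time $t$ thus satisfies

$$\alpha_t(y)\ge\rho\cdot\frac12\cdot\frac{m(y)}\varepsilon\cdot\frac2{3W}=m(y).$$

The learner can compute $\alpha_t(y)$ from the known kernel and the past rewards, by a forward recursion for its own law.

Let $e_t^+$ and $e_t^-$ be the positive and negative parts of $e_t$. At a transfer time, before acting, the learner changes mode by the following rules.

- If it has just arrived at its target $y$, it becomes active with probability $(1-\rho)e_t^+(y)/\alpha_t(y)$.
- If it was active at time $t-1$ and is now at $y$, it becomes idle with probability $e_t^-(y)/(Pz_{t-1})(y)$.

The first ratio is at most one by the bound on $\alpha_t(y)$. The second is at most one because $\bar z_t\ge0$. At all other times the mode is unchanged and $e_t=0$. In every case, the active mass at time $t$ is

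$$(1-\rho)\big(Pz_{t-1}+e_t^+-e_t^-\big)=(1-\rho)\bar z_t.$$

This proves (7) by induction. ∎
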